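\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\pool}{\mathsf{pool}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\loss}{\mathsf{loss}}
\newcommand{\lstart}{\mathsf{start}}
\newcommand{\lend}{\mathsf{end}}

\title{The Growth Rate of Succinct Strategies\\ in Powers of Safety Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A $\star$-strategy in a safety game is a table that prescribes a move in some
states and says `don't care' in the others~\cite{GGS}. We ask how the smallest
winning table grows when $n$ independent copies of a finite game (without dead
ends, and won by the controller) are played in lockstep. We first show that
its size is either bounded or exponential in $n$, and that one can tell which
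in polynomial time. Then, we show that the base of the exponential can be any
real number $\rho>1$ that is the limit of a computable increasing sequence of
rationals. In particular, some finite safety game has an uncomputable base.
Moreover, no algorithm approximates the base within a factor $N^{1/11}$ on the
$N$-state games for which it exists. We also consider the inductive tables of
the antichain approach. For those, the base always exists, but it is
undecidable whether it is at most a given integer, already when the simulation
is equality.
\end{abstract}

\section{Introduction}

In a safety game, a controller (Player~$A$) and its environment (Player~$B$)
take turns to extend a path in a finite graph, and $A$ must keep the path away
from the bad states. A winning strategy can be stored as a table with one line
per state. Geeraerts, Goossens and Stainer~\cite{GGS} propose to keep only the
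lines that matter. Their \emph{$\star$-strategies} are partial tables that win
however the missing lines are filled in. They prove that deciding whether a
small one exists is NP-complete, and they use simulations and antichains to
obtain compact tables in arenas of exponential size.

Arenas are often exponential because a state records the situation of many
components. The simplest arena of this kind is the power $G^n$, which consists
of $n$ copies of a game $G$ that are played in lockstep and do not interact.
Solving $G^n$ is no harder than solving $G$, and a controller that knows the
decomposition can keep $n$ small tables. The methods of~\cite{GGS}, however,
describe a controller by one table for the whole arena. In this work, we ask:
\emph{how does the size $s_n(G)$ of the smallest winning $\star$-strategy in
$G^n$ grow with $n$?}

To see what is at stake, consider the following \emph{three-door game}. In
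each round, $B$ locks one of three doors and $A$ chooses a door. Then $B$ puts
one of four obstacles behind that door, and $A$ may dodge it or not. Player
$A$ loses if she chooses the locked door or fails to dodge. She needs one line
for each of the three locks, and four lines for each door that she ever uses.
Two doors suffice, so $s_1=11$. Playing this strategy in every copy costs
$3^n+8^n$ lines. Yet $A$ can do better by looking at all the copies together.
One vector of doors answers $2^n$ of the $3^n$ vectors of locks, so she needs
at least $(3/2)^n$ vectors of doors, and a random sample of $O(n(3/2)^n)$ of
them is enough. Hence $s_n=6^{n+o(n)}$. We say that the game has
\emph{rate}~$6$.

The number $3/2$ in this example is a fractional covering number. Powers of a
covering problem always behave in this way: although the problem is NP-hard,
its rate is the value of a linear program~\cite{MP}. One may thus hope for a
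similar formula for the rate of a safety game. We show that there is none.
Throughout, games are finite, have no dead ends, and are won by $A$.

The qualitative question turns out to be easy. In Section~\ref{sec:dicho}, we
prove that $s_n(G)$ is either bounded or exponential, and we decide which in
polynomial time (Theorem~\ref{th:dicho}). Our main result concerns the base of
the exponential. \emph{Every lower semicomputable real $\rho\geq1$ is the rate
of some game} (Theorem~\ref{th:main}). For instance, there are games of rate
$\pi$, and games of rate $1+\Omega$, where $\Omega$ is a halting probability.
Furthermore, no algorithm, whatever its running time, approximates the rate
within a factor $N^{1/11}$ on the $N$-state games that have a rate
(Theorem~\ref{th:approx}).

The proof occupies Sections~\ref{sec:tokens} and~\ref{sec:rates}. Its starting
point is that the symbol $\star$ couples the copies. As soon as one copy is in
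danger, the table needs a line, and this line must spell out the states of all
the other copies. By alternating danger and harmless noise, we force every
small table to take the same decision in all the copies, and to respect the
unanimous wishes of $B$. The copies can then run a counter machine together.

Finally, in Section~\ref{sec:anti}, we turn to the inductive tables on which
the antichain approach of~\cite{GGS} is based. Their rate always exists. We
show, by a different construction, that comparing it with an integer is
undecidable, even when the simulation is equality (Theorem~\ref{th:anti}).

The earlier hardness results on small strategies concern one explicit arena,
where everything is decidable. Besides~\cite{GGS}, Ehlers~\cite{Eh} proves
that the least number of reachable states is NP-hard to approximate within any
constant, and Ehlers and Moldovan~\cite{EM} compare methods to reduce it.
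Dorfman and Zwick~\cite{DZ} note that products of mean-payoff games can have
optimal strategies that are not products. Savings over many copies are
classical in communication complexity~\cite{FKNN}, but we know of no study of
the rate of $\star$-strategies. The closest model is the population control
problem of Bertrand \textit{et al.}~\cite{BDGGG}. There, all agents receive the
same action \emph{by definition}, and the question, which is qualitative, is
EXPTIME-complete. In $G^n$, nothing in the rules ties the copies together.

We borrow several ideas. Letting one player announce the outcome of zero tests
while the other may challenge them is standard in games with
counters~\cite{ABO,BJK}. Repeating a rarely conclusive experiment, so that only
the ratio between its two outcomes matters, goes back to Freivalds~\cite{Fr}
and to Condon and Lipton~\cite{CL}. Linear safety constraints on
distributions, which appear in Section~\ref{sec:anti}, are studied
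in~\cite{AGV}. The realisation of semicomputable numbers as growth rates
follows the example of Hochman and Meyerovitch~\cite{HM}; see~\cite{Gauss} for
a recent instance in information theory.

\section{Preliminaries}

\paragraph{Games and their powers}
A \emph{game} is a tuple $G=(V_A,V_B,E,I,\Bad)$. The finite set
$V=V_A\uplus V_B$ consists of $A$-states and $B$-states,
$E\subseteq(V_A\times V_B)\cup(V_B\times V_A)$ is the set of edges, $I\in V_A$
is initial, and $\Bad\subseteq V$. We write $\Succ$ for the successors of a
state or of a set of states. A \emph{strategy} selects one successor of each
$A$-state. It is \emph{winning} if $\Bad$ cannot be reached from $I$ once the
other edges leaving $A$-states are removed. \emph{We always assume that every
state has a successor and that a winning strategy exists.}

The game $G^n$ has $A$-states $V_A^n$, $B$-states $V_B^n$ and initial state
$(I,\dots,I)$. It has an edge $(x,y)$ iff $(x_i,y_i)\in E$ for all $i$, and a
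state is bad iff one of its coordinates is. We call the coordinates
\emph{copies}.

\paragraph{$\star$-strategies and rates}
Following~\cite{GGS}, a \emph{$\star$-strategy} $\hs$ maps each $A$-state to
one of its successors or to $\star$. Its \emph{support} is the set of states
not mapped to $\star$, and its \emph{size} is the size of the support. A
\emph{concretisation} of $\hs$ is a strategy that agrees with $\hs$ on the
support, and $\hs$ is \emph{winning} if all its concretisations are. A state
is \emph{$\hs$-reachable} if it is reached from the initial state by a path
that obeys $\hs$ on the support. Such a path can be chosen simple, and then it
obeys some concretisation. Hence $\hs$ is winning iff no bad state is
$\hs$-reachable.

We let $s_n(G)$ be the least size of a winning $\star$-strategy in $G^n$. The
\emph{rate} of $G$ is
\[ \rho(G)=\lim_{n\to\infty}s_n(G)^{1/n}, \]
when this limit exists. Observe that $s_n$ need not be submultiplicative. If
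$B$ chooses among $w\geq2$ states, only one of which offers a losing move to
$A$, and nothing else can go wrong, then $s_1=1$ but $s_n=w^n-(w-1)^n$.

\paragraph{Probes}
Our games are built from one gadget. A \emph{probe of width $w$} from a
$B$-state $u$ to a $B$-state $u'$ consists of $w$ fresh $A$-states. They are
exactly the successors of $u$, and each has an edge to $u'$. If the probe is
\emph{armed}, each also has an edge to a bad $B$-state $\bot$. We also use a
safe $B$-state $\top$. Both $\bot$ and $\top$ are sinks: each is joined to
itself by an unarmed probe of width~$1$.

\begin{lemma}\label{lem:probe}
Let $\hs$ be a winning $\star$-strategy in $G^n$, and let $(u_1,\dots,u_n)$ be
a $\hs$-reachable state in which each $u_i$ starts a probe of width $w_i$. If
one of these probes is armed, then all $\prod_i w_i$ successors of this state
are in the support. Distinct states of this form have disjoint sets of
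successors.
\end{lemma}
\begin{proof}
Each successor is $\hs$-reachable and has a bad successor, so it cannot be
mapped to $\star$. Disjointness holds because the states of a probe have only
one predecessor. \qed
\end{proof}

If none of the probes is armed, then $A$ has only one move, and no line is
needed, however wide the probes are.

\paragraph{Semicomputable numbers}
A real number is \emph{lower semicomputable} if the rationals below it can be
enumerated by a program. Equivalently, it is the limit of a computable
increasing sequence of rationals. Computable strictly increasing functions on
an interval, and their inverses, preserve this property. Logarithms are in
base~$2$.

\section{Bounded and exponential strategies}\label{sec:dicho}

Let us first settle the qualitative behaviour of $s_n$.

\begin{theorem}\label{th:dicho}
For every game $G$, either $s_n(G)\leq|V_A|$ for all $n$, or there is
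$\gamma>1$ such that $s_n(G)\geq\gamma^n$ for all large $n$. One can decide in
polynomial time which case holds.
\end{theorem}

Intuitively, a small table can only intervene when it knows the state of the
copies in advance. We formalise this by a graph $H$ whose nodes are the
non-empty sets $R\subseteq V_A$. It has two kinds of edges:
\begin{itemize}
\item a \emph{free} edge from $R$ to $\Succ(\Succ(R))$, if $R\cup\Succ(R)$
  contains no bad state;
\item a \emph{steered} edge from $\{v\}$ to $\Succ(u)$, for each
  $u\in\Succ(v)$ such that $v,u\notin\Bad$.
\end{itemize}

\begin{lemma}\label{lem:bounded}
If $H$ has an infinite path from $\{I\}$, then $s_n(G)\leq|V_A|$ for all $n$.
\end{lemma}
\begin{proof}
Let $W$ be the set of nodes that start an infinite path. For each of them, fix
an edge that leads to $W$. If the edge fixed for $\{v\}$ is steered through
$u$, let $\hs(v,\dots,v)=(u,\dots,u)$. Let $\hs$ be $\star$ elsewhere.

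The set $X=\bigcup_{R\in W}R^n$ contains the initial state and no bad state.
Take $x\in R^n$ with $R\in W$. If $x$ is in the support, the play goes through
a safe state $(u,\dots,u)$ into $\Succ(u)^n\subseteq X$. Otherwise, the edge
fixed for $R$ is free, so every play from $x$ goes through a safe state into
$\Succ(\Succ(R))^n\subseteq X$. Hence $\hs$ is winning. \qed
\end{proof}

\begin{lemma}\label{lem:exp}
Let $N=|V|$ and $T=2^N$. If $H$ has no infinite path from $\{I\}$, then
$s_n(G)\geq 2^{n/(3N^T)-1}$ for all $n\geq1$.
\end{lemma}
\begin{proof}
Let $\hs$ be a winning $\star$-strategy in $G^n$ of size less than $2^m$, where
$m\geq0$ is an integer. It suffices to prove that $n\leq3mN^T$. Assume the
contrary. We build a path $R_0,\dots,R_T$ in $H$ from $R_0=\{I\}$. Such a path
repeats a node, which is a contradiction.

Along the way, we maintain a set $J_t$ of copies and a \emph{box} $X_t$ of
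$\hs$-reachable states. The box consists of all the vectors that take
arbitrary values in $R_t$ on $J_t$, and certain fixed values elsewhere.
Initially, $J_0=\{1,\dots,n\}$. Suppose that $|J_t|>m$. There are two cases.
\begin{itemize}
\item If $|R_t|\geq2$, we fix $m$ copies of $J_t$, one after the other. Each
  gets a value of $R_t$ that is least frequent among the support states in the
  current box. This at least halves their number, so none is left after $m$
  steps. The remaining copies form $J_{t+1}\neq\emptyset$. All moves are
  allowed from the new box and $\hs$ is winning, so $R_t$ has a free edge. We
  follow it, and advance the fixed copies by two arbitrary steps.
\item If $R_t=\{v\}$, the box is a single state. Let $y$ be a successor that
  $\hs$ allows. Some $u$ occurs in $y$ on at least $|J_t|/N$ copies of $J_t$,
  and these form $J_{t+1}$. Neither $v$ nor $u$ is bad. We follow the steered
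  edge through $u$, and advance the other copies of $y$ by one arbitrary step.
\end{itemize}
In both cases, $|J_{t+1}|\geq(|J_t|-m)/N$. As $N\geq2$, this gives
$|J_{t+1}|+2m\geq(|J_t|+2m)/N$. By induction, $|J_t|+2m\geq n/N^t>3m$ for all
$t\leq T$, so the construction does not stop before $R_T$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:dicho}]
It remains to decide whether $H$ has an infinite path from $\{I\}$. Call $R$
\emph{calm} if no bad state is reachable from $R$ in $G$. A calm node starts an
infinite path of free edges. From any other node, a bad state is at distance
less than $N$, so fewer than $N$ free edges can be taken in a row. We explore
$H$ from $\{I\}$ without expanding calm nodes. Each node that we meet is
obtained from $\{I\}$, or from some $\Succ(u)$, by fewer than $N$ free edges.
So we meet $O(N^2)$ nodes. An infinite path exists iff we find a calm node or
a cycle. \qed
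\end{proof}

In the three-door game, the node that contains the three locks is not a
singleton and has a bad successor. It is thus a dead end of $H$, and the
growth is exponential, as we have seen.

\section{Ratio games and token games}\label{sec:tokens}

We now state our main results.

\begin{theorem}\label{th:main}
For every lower semicomputable real $\rho\geq1$, there is a game $G$ whose
rate exists and is equal to $\rho$.
\end{theorem}

\begin{theorem}\label{th:approx}
There is no algorithm that, given a game $G$ with $N$ states whose rate
exists, returns a rational $r$ with $\rho(G)\leq r\leq N^{1/11}\rho(G)$.
\end{theorem}

We split the construction into three steps. We first encode a number as the
value of a game with multiplicative payoffs. Then, we turn this value into a
proportion in a population of tokens. In Section~\ref{sec:rates}, we turn the
proportion into a rate.

\paragraph{Ratio games}
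A \emph{ratio game} is a finite directed graph with a root. Each node is either
a \emph{leaf}, with an index in $\{1,\dots,5\}$, or an \emph{inner node}, owned
by Min or by Max. An inner node has two outgoing edges, numbered $0$ and $1$,
which may be identical. Each edge carries five \emph{factors}
$f_1,\dots,f_5\in\{\frac16,\frac13,1,2,6\}$. A play starts at the root, and the
owner of the current node chooses the next edge, knowing the whole history. We
write $P_j$ for the product of the $j$-th factors seen so far. A play that
reaches a leaf of index $j$ ends with \emph{payoff} $P_j$. The game
\emph{realises} $\beta$ if:
\begin{enumerate}
\item[(i)] Min has a strategy under which every play that ends has payoff at
  most $\beta$;
\item[(ii)] for each $\beta'<\beta$, there are an integer $L$ and a strategy of
  Max under which every play ends within $L$ edges, with payoff at least
  $\beta'$.
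\end{enumerate}

\begin{lemma}\label{lem:ratio}
From a program that enumerates the rationals below some $\beta\in[2,6]$, one
can compute a ratio game that realises $\beta$.
\end{lemma}
\begin{proof}
The set $U=\{(a,b)\in\mathbb N^2\mid 2^a3^{-b}<\beta\}$ is recursively
enumerable. By Minsky's theorem~\cite{Mi}, one can compute a deterministic
two-counter machine that halts from the counter values $(2^a3^b,0)$ iff
$(a,b)\in U$. We prefix it with a non-deterministic loop. Starting from zero
counters, the new machine sets the first counter to $1$. Then, as often as it
likes, it either doubles this counter and \emph{emits} $2$, or triples it and
emits $\frac13$, using the second counter as scratch space. The products
emitted along halting runs are exactly the numbers $2^a3^{-b}<\beta$. Since
$\log3$ is irrational, their supremum is $\beta$.

The ratio game has a node of Max for each instruction. Factors that we do not
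mention are $1$. The root leads to the first instruction with factors
$(6,6,6,6,1)$. An increment of counter $i\in\{1,2\}$ has $f_i=6$ and
$f_{i+2}=\frac16$, and a decrement has $f_i=\frac16$ and $f_{i+2}=6$. An
emission has the emitted number as $f_5$. The halting instruction leads to a
leaf of index~$5$. Max resolves the non-determinism. At an instruction `if
counter $i$ is zero then jump, else decrement it', Max also chooses the branch.
After this edge, Min may either continue to the next instruction or
\emph{challenge}. A challenge leads to a leaf of index $i+2$ after the zero
branch, and of index $i$ after the decrement.

Let $c_i\in\mathbb Z$ be the number of increments minus the number of
decrements of counter $i$. After the first edge, $P_i=6^{1+c_i}$ and
$P_{i+2}=6^{1-c_i}$. As long as Max chooses the correct branches, a challenge
thus has payoff at least $6$. Just after his first wrong choice, either he has
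taken the zero branch with $c_i\geq1$, or $c_i=-1$. In both cases, a challenge
has payoff at most $1$.

For (i), Min challenges the first wrong choice and nothing else. For (ii), Max
follows a halting run whose product is at least $\beta'$. The payoff is then at
least $\min(6,\beta')=\beta'$. \qed
\end{proof}

\paragraph{Token games}
Fix a ratio game that realises $\beta\in[2,6]$, and let
\[ \alpha=\frac{\beta}{1+\beta}\in\Bigl[\frac23,\frac67\Bigr]. \]
The \emph{token game} is played by $A$ and $B$ with $n$ numbered tokens. A
\emph{configuration} consists of a \emph{location} and of a \emph{pile} for
each token. The locations are $\lstart$, $\lend$ and the nodes of the ratio
game. There are nine piles: $\pool$, $\gain$, $\loss$ and $0,\dots,5$.
Initially, the location is $\lstart$ and all tokens are in $\pool$.

In each round, $B$ deals to each token a \emph{card}, made of a \emph{vote} in
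$\{0,1\}$ and a \emph{ticket} $t\in\{0,\dots,35\}$. Then $A$ gives a single
\emph{order} $(e,t_0,\dots,t_5)$, where $e\in\{0,1\}$ and the $t_j$ are
tickets. The effect is as follows; tokens that are not mentioned stay in their
pile.
\begin{itemize}
\item At $\lstart$, if $e=1$, the location becomes $\lend$ and the play stops.
  If $e=0$, the location becomes the root, and a token of $\pool$ with ticket
  $t$ goes to pile $(t-t_0)\bmod 6$.
\item At an inner node, the location follows edge $e$. Let $d_0=6$, and let
  $d_j=6/f_j$ for the factors $f_1,\dots,f_5$ of this edge. Each $d_j$ is a
  divisor of $36$. For $0\leq j\leq5$, a token of pile $j$ with ticket $t$
  stays if $t\equiv t_j\pmod{d_j}$, and returns to $\pool$ otherwise.
\item At a leaf of index $j$, pile $j$ is emptied into $\gain$, pile $0$ into
  $\loss$, and the other numbered piles into $\pool$. The location becomes
  $\lstart$.
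\end{itemize}
A \emph{pass} is the part of a play between two consecutive visits to
$\lstart$. A token is \emph{overruled} in a round if the location is $\lstart$
or a node of Max, and its vote differs from $e$.

Thus $B$ cuts each pile and $A$ chooses a part. When the cuts are even, the
ratio between the sizes of piles $j$ and $0$ is exactly $P_j$.

\begin{lemma}\label{lem:A}
For every $n$, Player $A$ has a strategy in the token game, depending only on
the current configuration and cards, under which at most $n/2$ tokens are
overruled in each round and $\gain$ never holds more than $\alpha n$ tokens.
\end{lemma}
\begin{proof}
We first let $A$ use the history. At $\lstart$ and at nodes of Max, she takes a
majority vote as $e$. At nodes of Min, she follows strategy (i), restarted at
each pass. Let $x_j$ be the size of pile $j$. During a pass, she maintains
\begin{equation}\label{eq:inv}
x_j\leq P_j\,x_0\qquad(1\leq j\leq5).
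\end{equation}
At $\lstart$, she chooses $t_0$ so that pile $0$ is a largest numbered pile. At
an inner node, she keeps a largest residue class of pile $0$, and a smallest
residue class of each pile $j\geq1$. The new sizes satisfy $x_0'\geq x_0/6$ and
$x_j'\leq f_jx_j/6\leq f_jP_jx_0'$, as required.

By~(\ref{eq:inv}) and (i), each pass adds to $\gain$ at most $\beta$ times what
it adds to $\loss$. Hence $|\gain|\leq\beta|\loss|\leq\beta(n-|\gain|)$, that
is, $|\gain|\leq\alpha n$.

To remove the memory, fix, for each configuration that occurs under this
strategy, one history that leads to it. Answer every deal as the strategy does
after that history. The next configuration again occurs under the original
strategy, so both bounds are preserved. \qed
\end{proof}

\begin{lemma}\label{lem:B}
For every $\alpha'\in(0,\alpha)$ there is $T$ such that, for all large $n$,
Player $B$ has a strategy with the following properties. In each round, all
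tokens have the same vote. If they are never overruled, then the play stops
within $T$ rounds, with at least $\alpha'n$ tokens in $\gain$.
\end{lemma}
\begin{proof}
Choose $\beta'\in(0,\beta)$ with $\beta'/(1+\beta')>\alpha'$, and take $L$ and
a strategy of Max from (ii). Choose $p$ such that
\[ \alpha''=\bigl(1-(1-6^{-L-1})^p\bigr)\frac{\beta'}{1+\beta'}>\alpha', \]
and let $T=p(L+2)+1$. All tokens vote $0$ at the first $p$ visits to $\lstart$,
and $1$ at the next one. At nodes of Max, they vote for the edge given by his
strategy, and elsewhere they vote $0$. If they are never overruled, the play
stops within $T$ rounds.

Assume first that $36^T$ divides $n$. Within each pile, $B$ deals the $36$
tickets equally often. This is possible because, by induction, all pile sizes
are multiples of $36^{T-k}$ after $k$ rounds. Whatever the orders,
(\ref{eq:inv}) then holds with equality. So each pass moves at least a fraction
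$6^{-L-1}$ of $\pool$ to $\loss$, and adds to $\gain$ at least $\beta'$ times
what it adds to $\loss$. After $p$ passes, $|\gain|\geq\alpha''n$.

For general $n$, Player $B$ sets aside fewer than $36^T$ tokens, deals them the
common vote and ticket $0$, and plays as above with the others. This yields
$|\gain|\geq\alpha''(n-36^T)$, which is at least $\alpha'n$ for large $n$. \qed
\end{proof}

\section{Safety games with a prescribed rate}\label{sec:rates}

\paragraph{The game $G_K$}
We keep the ratio game and the numbers $\alpha$, $\beta$ of the previous
section, and fix an integer $K\geq10^{18}$. The game $G_K$ describes \emph{one}
token. Let $q$ range over the pairs made of a location and a pile. For a card
$c$ and an order $o$, let $\delta(q,c,o)$ be the pair that the rules of the
token game produce. We encode the orders as distinct words of $h$ bits. The
only bad state is $\bot$, and the arena is as follows.
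\begin{itemize}
\item There is a $B$-state $\st q$ for each $q$. The only successor of $I$ is
  $\st{\lstart,\pool}$.
\item If the location of $q$ is not $\lend$, then $\st q$ has a successor
  $\st{q,c}$ for each card $c$, and $\st{q,c}$ has a successor $\st{q,c,o}$
  for each order $o$.
\item From $\st{q,c,o}$, a chain of $2h+1$ probes, with fresh intermediate
  states, leads to $\st{\delta(q,c,o)}$. The first $2h$ are the
  \emph{agreement probes}. They are indexed, in a fixed sequence, by the pairs
  $(k,b)\in\{1,\dots,h\}\times\{0,1\}$. The last one is the \emph{vote probe}.
\item We rename $\st{\lend,\gain}$ as $\mathsf{yes}$, and merge the other
  states with location $\lend$ into one state $\mathsf{no}$. From each of
  $\mathsf{yes}$ and $\mathsf{no}$, a \emph{final probe} leads to $\top$.
\end{itemize}
The probes are given by this table:
\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
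probe & case & armed & width\\\hline
agreement $(k,b)$ & bit $k$ of $o$ is $b$ & no & $(K+1)^2$\\
 & otherwise & yes & $1$\\\hline
vote & the token is overruled & yes & $K+1$\\
 & otherwise & yes & $1$\\\hline
final & from $\mathsf{yes}$ & yes & $K$\\
 & from $\mathsf{no}$ & yes & $1$
\end{tabular}
\end{center}
Player $A$ wins $G_K$ by never moving to $\bot$. In $G_K^n$, she is free to
give different orders to different copies, and to ignore the votes. Only the
size of her table suffers if she does. Let
\[ \varphi(x)=\frac{K^x}{x^x(1-x)^{1-x}}\qquad(0\leq x\leq1). \]
The function $\log\varphi$ is concave, and is strictly increasing on
$[0,K/(K+1)]$. Moreover, $K^x\leq\varphi(x)\leq2K^x$. In particular,
$\varphi(x)\leq K=\varphi(1)$ for $x\leq6/7$. The next two propositions show
that the rate of $G_K$ exists, and that
\begin{equation}\label{eq:rate}
\rho(G_K)=\varphi(\alpha).
\end{equation}

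\begin{proposition}[Upper bound]\label{prop:up}
$s_n(G_K)=O(\varphi(\alpha)^n)$.
\end{proposition}
\begin{proof}
Player $A$ follows the strategy of Lemma~\ref{lem:A}, and gives its order to
all the copies. She leaves each probe by the safe edge. We put in the support
the reachable states where she chooses an order or where some copy is in an
armed probe. Every other reachable $A$-state has only one successor, so this
$\star$-strategy is winning.

There are $9$ piles and $72$ cards, hence $O(648^n)$ pairs made of a
configuration and a deal. Consider the round that follows one such pair. The
order costs one line. As all copies get the same order, at each agreement probe
they are either all unarmed, which costs nothing, or all of width $1$, which
costs one line. The vote probe costs at most $(K+1)^{n/2}$ lines. Since
$K\geq10^{18}$, we have $648\sqrt{K+1}\leq K^{2/3}\leq\varphi(\alpha)$. So all
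these lines number $O(\varphi(\alpha)^n)$.

The final probes cost at most $S=\sum_{z\leq\alpha n}\binom nzK^z$ lines. As
$\alpha/(1-\alpha)=\beta\leq K$,
\[ 1\;\geq\;\sum_{z\leq\alpha n}\binom nz\alpha^z(1-\alpha)^{n-z}
   \;\geq\;(1-\alpha)^n\Bigl(\frac\beta K\Bigr)^{\alpha n}S
   \;=\;\frac{S}{\varphi(\alpha)^n}. \]
Hence $S\leq\varphi(\alpha)^n$. \qed
\end{proof}

\begin{proposition}[Lower bound]\label{prop:low}
$\liminf_n s_n(G_K)^{1/n}\geq\varphi(\alpha)$.
\end{proposition}
\begin{proof}
Fix $\alpha'\in(0,\alpha)$, and let $n$ be large. Let $\hs$ be a smallest
winning $\star$-strategy in $G_K^n$, and let $\sigma$ be a concretisation of
$\hs$. By Proposition~\ref{prop:up}, the size of $\hs$ is less than $(K+1)^n$.

Let us first show that $\sigma$ respects the rules of the token game. Consider
a state $(\st{q_i,c_i})_{i\leq n}$ that is reachable under $\sigma$, and the
orders $o_1,\dots,o_n$ that $\sigma$ gives there. Since $\sigma$ is winning,
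the copies then run through their chains of probes side by side. Suppose that
two orders differ in bit $k$. Some value $b$ of this bit occurs in at least
$n/2$ orders, but not in all of them. At probe $(k,b)$, at least $n/2$ copies
have width $(K+1)^2$, and some copy is armed. By Lemma~\ref{lem:probe}, the
support has at least $(K+1)^n$ states, which is impossible. So all the orders
are equal. In the same way, the vote probe shows that $\sigma$ never overrules
all $n$ tokens. By induction on the rounds, all copies share their location,
and $\sigma$ defines a strategy in the token game that obeys every unanimous
vote.

Next, we show that $B$ can obtain many different sets of tokens in $\gain$.
Take $T$ and a strategy $\tau$ from Lemma~\ref{lem:B}. We regard $\tau$ as a
function from the word of past orders to the next deal. Let $Z(w)$ be the set
of tokens in $\gain$ after the word $w$ has been played against $\tau$. For a
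permutation $\pi$ of the tokens, let $\tau^\pi$ deal to token $\pi(i)$ the card
that $\tau$ deals to token $i$. The play of $\sigma$ against $\tau^\pi$ stops
after a word $w_\pi$ of at most $T$ orders. Its final pile $\gain$ is
$\pi(Z(w_\pi))$, and has at least $\alpha'n$ elements.

Let $M$ be the number of words of at most $T$ orders, which does not depend on
$n$. Some word $w$ is equal to $w_\pi$ for at least $n!/M$ permutations. Let
$z=|Z(w)|\geq\alpha'n$. A given set of size $z$ is the image of $Z(w)$ under
exactly $z!\,(n-z)!$ permutations. Hence at least $\binom nz/M$ states of
$\{\mathsf{yes},\mathsf{no}\}^n$ with $z$ coordinates $\mathsf{yes}$ are
reachable. By Lemma~\ref{lem:probe} and the usual entropy bound on binomial
coefficients,
\[ s_n(G_K)\;\geq\;\frac1M\binom nzK^z\;\geq\;\frac{\varphi(z/n)^n}{M(n+1)}
   \;\geq\;\frac{\varphi(\alpha')^n}{M(n+1)}. \]
The last step holds because $\log\varphi$ is concave and
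$\varphi(\alpha')\leq\varphi(1)$. We conclude by taking $n$-th roots and
letting $\alpha'$ tend to $\alpha$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:approx}]
Given a Turing machine, let $\beta=6$ if it halts and $\beta=2$ otherwise. We
can write a program that enumerates the rationals below $\beta$, and apply
Lemma~\ref{lem:ratio}. The game $G_K$ has $N\leq CK^2$ states, where $C$ is
computable and independent of $K$. Let $r$ be the answer of the supposed
algorithm on $G_K$. By~(\ref{eq:rate}), $r\geq K^{6/7}$ if the machine halts,
and $r\leq2C^{1/11}K^{2/11+2/3}$ otherwise. Since $2/11+2/3<6/7$, we can
compute a $K$ for which the second bound is smaller than the first. Then $r$
tells whether the machine halts. \qed
\end{proof}

\paragraph{Small rates}
The rates given by~(\ref{eq:rate}) are very large. To scale them down, we let
$A$ divert some of the copies, at a known price.

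\begin{lemma}\label{lem:scale}
Let $G$ have rate $2^R$ with $R>0$, and let $m,k\geq1$ be integers. There is a
game $G'$ of rate $2^\lambda$, where $1/\lambda=1/R+m/k$.
\end{lemma}
\begin{proof}
We add to $G$ fresh sinks $\top$ and $\bot$, and a new initial state with
successors $u_0,\dots,u_m$. For $j\geq1$, a chain of $m$ probes leads from
$u_j$ to $\top$. Its $j$-th probe is armed and has width $2^k$. From $u_0$, a
chain of $m$ probes leads to a state whose only successor is the initial state
of $G$. All the probes in these chains, except the $m$ armed ones, are unarmed
and have width $1$.

Suppose that the first move sends $n_j$ copies to $u_j$, where
$n_0+\dots+n_m=n$. Player $A$ can then win with at most
$1+s_{n_0}(G)+\sum_{j\geq1}2^{kn_j}$ lines, where $s_0(G)=0$.

Conversely, take a winning $\star$-strategy and a first move that it allows,
and define the $n_j$ in the same way. By Lemma~\ref{lem:probe}, the size is at
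least $2^{kn_j}$ whenever $j\geq1$ and $n_j\geq1$. After the chains, $n_0$
copies play $G$ while the others cycle at $\top$. On these states, we obtain a
winning $\star$-strategy of $G^{n_0}$, so the size is also at least
$s_{n_0}(G)$.

We have $\log\max(1,s_{n_0}(G))=Rn_0+o(n)$, uniformly for $n_0\leq n$. Thus
\[ \log s_n(G')=\min_{n_0+\dots+n_m=n}\max(Rn_0,kn_1,\dots,kn_m)+o(n). \]
Up to rounding, the minimum is reached when the $m+1$ terms are equal. It is
therefore $\lambda n+O(1)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
For $\rho=1$, let $I$ have the successors $\top$ and $\bot$, so that $s_n=1$.
Otherwise, let $\lambda=\log\rho>0$. Choose integers $m,k\geq1$ with
$0<1/\lambda-m/k<1/60$, and let $R=(1/\lambda-m/k)^{-1}$. The number $r=2^R$ is
lower semicomputable, and $r>2^{60}>10^{18}$. By Lemma~\ref{lem:scale}, it
suffices to find a game of rate $r$. Let $K=\lceil r^{7/6}\rceil$. Then
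\[ \varphi(2/3)\leq2K^{2/3}\leq4r^{7/9}\leq r\leq K^{6/7}\leq\varphi(6/7). \]
So $r=\varphi(\alpha)$ for a lower semicomputable $\alpha\in[2/3,6/7]$. The
number $\beta=\alpha/(1-\alpha)\in[2,6]$ is lower semicomputable too. By
Lemma~\ref{lem:ratio} and~(\ref{eq:rate}), the corresponding game $G_K$ has
rate $r$. \qed
\end{proof}

\section{Antichain strategies}\label{sec:anti}

\paragraph{Inductive tables}
Let us recall the second way of shrinking tables in~\cite{GGS}. A
\emph{tba-simulation} is a partial order $\unrhd$, relating only states of the
same player, with the following property. If $v\unrhd v'$ and $v$ is not bad,
then $v'$ is not bad and:
\begin{itemize}
\item if $v\in V_A$, each successor of $v$ is above some successor of $v'$;
\item if $v\in V_B$, each successor of $v'$ is below some successor of $v$.
\end{itemize}
Write ${\downarrow}S$ for the set of states below some state of $S$. We call
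$S\subseteq V_A$ an \emph{inductive table} if, for some strategy $\sigma$,
\[ (S\cup\sigma(S))\cap\Bad=\emptyset,\qquad I\in{\downarrow}S,\qquad
   \Succ(\sigma(S))\subseteq{\downarrow}S. \]
These are the hypotheses of~\cite[Proposition~1]{GGS}, under which $A$ wins by
imitating, in each state, a line of $S$ above it. The maximal elements of an
inductive table form an inductive table, so the smallest ones are antichains.

The coordinatewise order is a tba-simulation for $G^n$. Let $a_n(G,\unrhd)$ be
the least size of an inductive table for it. A product of inductive tables is
inductive, so $a_{n+m}\leq a_na_m$. By Fekete's lemma, the \emph{antichain
rate} $\lim_n a_n^{1/n}$ exists and is equal to $\inf_n a_n^{1/n}$.

Equality is a tba-simulation. For it, $a_n$ is the least number of $A$-states
reachable under a winning strategy, which is the density of~\cite{EM}. If,
moreover, every $A$-state has a bad successor, then $a_n=s_n$, because every
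reachable $A$-state must be in the support.

\paragraph{Why `don't care' was needed}
The antichain rate is the infimum of a computable sequence. If it is also lower
semicomputable, then it is computable. Hence Theorem~\ref{th:main} is false for
inductive tables: it depends on the freedom to leave reachable states
uncovered. Nevertheless, the exact comparison remains undecidable.

\begin{problem}[\textsc{AntichainRate}]
Given a game $G$, a tba-simulation for $G$ and an integer $\theta$, decide
whether the antichain rate is at most $\theta$.
\end{problem}

\begin{theorem}\label{th:anti}
\textsc{AntichainRate} is undecidable, even when the simulation is equality and
every $A$-state has a bad successor.
\end{theorem}
\begin{proof}
A probabilistic automaton has a finite set of states $Q$, an initial state
$q_0$, a set $F\subseteq Q$, and a rational stochastic matrix $M_g$ for each
letter $g$ of a finite alphabet $\Gamma$. Let $z_w$ be the distribution reached
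from $q_0$ by the word $w$, seen as a row vector. It is undecidable whether
$z_w(F)\leq1/2$ for all $w$~\cite{Paz,GO}. We reduce from this problem.

Let $d$ be an even common denominator of the matrix entries, and let
\[ K=|\Gamma|^24^d,\qquad\theta=2^d(K+|\Gamma|-1). \]
We write $[\cdot]$ for the truth value of a condition. For $g\in\Gamma$ and
$q,q',r\in Q$, let
\[ e_{g,r}(q,q')=M_g(q,r)-[q'=r],\qquad e_{g,F}(q,q')=[q\in F]-\tfrac12. \]
The initial state of the game leads to the $B$-state $\st{q_0}$. From $\st q$,
Player $B$ picks a letter $b$ and moves to $\st{q,b}$. Then $A$ picks any
$q'\in Q$ and moves to $\st{q,b,q'}$. From there, a chain of probes leads to
$\st{q'}$. The probes are indexed, in a fixed sequence, by
$(g,r)\in\Gamma\times(Q\cup\{F\})$, and probe $(g,r)$ has the integer width
$K^{[b=g]}\,2^{d(1+e_{g,r}(q,q'))}$. Finally, every $A$-state gets an edge to
$\bot$.

For $x\in Q^n$, let $c(x)$ be the row vector that counts the occurrences of
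each state in $x$. For $b\in\Gamma^n$, let $|b|_g$ be the number of occurrences
of $g$. Consider a round of $G^n$ that starts from $x$, where $B$ picks $b$ and
$A$ picks $x'$. The number of $A$-states at probe $(g,r)$ is
\begin{equation}\label{eq:width}
2^{dn}\,K^{|b|_g}\,2^{d\,\Delta_{g,r}(x,x')},
\end{equation}
where $\Delta_{g,r}(x,x')=(c(x)M_g-c(x'))(r)$ for $r\in Q$, and
$\Delta_{g,F}(x,x')=c(x)(F)-n/2$. Observe that
$\sum_{b\in\Gamma^n}2^{dn}K^{|b|_g}=\theta^n$.

First, assume that $z_w(F)\leq1/2$ for all $w$. Order $Q$ linearly. For each
word $w$, choose a sorted vector $x_w\in Q^n$ such that each entry of
$c(x_w)-nz_w$ is less than $1$ in absolute value. For the empty word, this
vector is $(q_0,\dots,q_0)$. The set $X$ of all the $x_w$ has at most
$(n+1)^{|Q|}$ elements. For each $x\in X$, fix one word $w$ with $x=x_w$. When
$B$ picks $b$ from $x$, Player $A$ selects a most frequent letter $g$ of $b$,
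and picks $x'=x_{wg}\in X$. Then $\Delta_{g,r}(x,x')\leq|Q|+1$ for all
$r\in Q\cup\{F\}$.

Fix $x$ and $(g,r)$, and sum~(\ref{eq:width}) over $b$. The vectors $b$ for
which $g$ is selected contribute at most $2^{d(|Q|+1)}\theta^n$. The others
have $|b|_g\leq n/2$ and $\Delta_{g,r}\leq n$, so they contribute at most
\[ |\Gamma|^nK^{n/2}4^{dn}=(2^dK)^n\leq\theta^n. \]
At most $1+|X|\,|\Gamma|^n$ reachable $A$-states lie outside the probes. Hence
$a_n=O((n+1)^{|Q|}\theta^n)$, and the antichain rate is at most $\theta$.

Second, assume that the antichain rate is at most $\theta$. Then
$a_n\leq\theta^n2^{d\eta_nn}$ for some $\eta_n\geq0$ that tend to $0$. Fix a
winning strategy of $G^n$ with $a_n$ reachable $A$-states. Let $x$ be reachable
at the beginning of a round, let $g$ be a letter, and let $x'_b$ be the answer
of the strategy to $b$. Different vectors $b$ lead to disjoint sets of probe
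states. So~(\ref{eq:width}) gives
\[ a_n\;\geq\;\sum_b2^{dn}K^{|b|_g}\,2^{d\max_r\Delta_{g,r}(x,x'_b)}
      \;\geq\;\theta^n\,2^{d\min_b\max_r\Delta_{g,r}(x,x'_b)}. \]
Thus some reachable $x'$ satisfies $\Delta_{g,r}(x,x')\leq\eta_nn$ for all
$r\in Q\cup\{F\}$. The entries of $c(x)M_g-c(x')$ sum to zero, so
\[ \|c(x)M_g-c(x')\|_1\leq2|Q|\eta_nn
   \qquad\text{and}\qquad c(x)(F)\leq(\tfrac12+\eta_n)n. \]
Now let $w$ be a word. Stochastic matrices do not increase the $\ell_1$ norm of
row vectors. By applying the first inequality to the successive letters of $w$,
we find a reachable $x$ with $\|c(x)/n-z_w\|_1\leq2|Q||w|\eta_n$. The second
inequality, applied to this $x$, gives
$z_w(F)\leq\frac12+(1+2|Q||w|)\eta_n$. Letting $n$ grow, we obtain
$z_w(F)\leq1/2$. \qed
\end{proof}

\paragraph{Remaining questions}
Theorem~\ref{th:main} is not a characterisation: we do not know whether every
game has a rate, nor whether every rate is lower semicomputable.
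Theorem~\ref{th:anti} concerns exact comparison only, and leaves open whether
the antichain rate can be computed to any given precision.

\end{document}
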